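\documentclass[oneside,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\ball}{\mathbb{B}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\bx}{\bar x}
\newcommand{\bt}{\bar t}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short convergence proof for the Josephy--Halley method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Kantorovich-type theorem of Roubal
and Valdman on the R-cubic convergence of the Josephy--Halley method for a
generalized equation
\[
0\in f(x)+F(x)
\]
in Banach spaces. The proof needs no majorizing sequences. We choose the
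corrector near the predictor and obtain one estimate of the new residual. This
estimate keeps the iterates in the prescribed ball, forces them to converge, and
gives the cubic rate. The only tools are Taylor's formula and a solvability
lemma proved by summing a geometric series. The same tools give the local
theorem, with order $2+p$, in a few lines.
\end{abstract}

\section{Introduction}

Halley's method for an equation $f(x)=0$ solves two linear problems in each
iteration. The first is the Newton step, and the second is obtained by inserting
the Newton direction into the second derivative of $f$. In Banach spaces, its
cubic convergence has been derived from recurrence relations \cite{CM1990} and
from comparison with the Halley iteration for a scalar majorant, see
\cite{LX2012} and the references there.

Let $X$ and $Y$ be Banach spaces, let $f:X\longrightarrow Y$ be smooth, and let
$F:X\tto Y$ have a closed graph. A \emph{generalized equation} asks for $x\in X$
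with
\begin{equation}\label{eqGE}
0\in f(x)+F(x).
\end{equation}
Josephy \cite{Josephy1979} adapted Newton's method to such problems by
linearizing $f$ and leaving $F$ unchanged. Kantorovich-type theorems for his
method under metric regularity can be found in \cite{CDPRV2018}. Roubal and
Valdman \cite{RV2025} added Halley's correction, which gives the
\emph{Josephy--Halley method}
\begin{equation}\label{eqJH}
\left\lbrace
\begin{aligned}
0&\in f(x_k)+f'(x_k)(u_{k+1}-x_k)+F(u_{k+1}),\\
0&\in f(x_k)+\Bigl(f'(x_k)+\tfrac12 f''(x_k)(u_{k+1}-x_k)\Bigr)(x_{k+1}-x_k)+F(x_{k+1}),
\end{aligned}
\right.
\end{equation}
for $k\in\mathbb N_0$. The point $u_{k+1}$ is the \emph{predictor} and $x_{k+1}$
is the \emph{corrector}.

There are two convergence theorems in \cite{RV2025}. The local one
\cite[Theorem 3.1]{RV2025} gives order $2+p$ near a known solution. Its proof
uses a stability theorem for metric regularity \cite[Theorem 2.3]{CPR2019}. The
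semilocal one \cite[Theorem 4.1]{RV2025} gives the existence of a solution and
R-cubic convergence from conditions at the starting point. Its proof applies a
set-valued fixed point theorem \cite[Theorem 5E.2]{DR2014} to two auxiliary
mappings and compares the iterates with two scalar sequences, whose
monotonicity, convergence and rate are taken from Ling and Xu \cite{LX2012}. We
know of no other proofs of these theorems.

We prove both theorems without these three results. The simplification has three
sources.
\begin{itemize}
\item The two inclusions in \eqref{eqJH} belong to one family. Hence one Taylor
estimate and one solvability lemma handle both steps in both theorems.
\item The predictor already solves the second inclusion up to a quadratic error.
In the semilocal proof we therefore look for the corrector near the predictor,
and this makes the new residual cubic.
\item The resulting estimate shows directly that each iteration at least halves
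the residual. So there is no scalar iteration to analyse.
\end{itemize}
The argument also needs slightly weaker assumptions than those of
\cite{RV2025}. In particular, the majorant function may have a double root.

Several ingredients are known. The solvability lemma is proved by the classical
iteration of Lyusternik and Graves, see \cite{Graves1950} and
\cite[Chapter 5]{DR2014}. The idea of an invariant set on which the residual is
bounded by the majorant comes from the work of Ferreira and Svaiter on Newton's
method \cite{FS2012}. The cubic majorant and the splitting of the residual
behind \eqref{eqTaylor} are standard for equations, see
\cite[Section 5.1 and the proof of Lemma 9]{LX2012}. Deducing convergence from
contracting residuals is also standard, see, e.g.,
\cite[Lemma 3.1]{Roubal2026}. Our local proof keeps the plan of \cite{RV2025},
which is to solve both inclusions near the known solution.

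Section 2 contains the notation and the two tools. Section 3 treats local
convergence and Section 4 treats semilocal convergence. These two sections are
independent of each other.

\section{Preliminaries}

Throughout, $X$ and $Y$ are Banach spaces, $f:X\longrightarrow Y$ is
single-valued, and $F:X\tto Y$ has a closed graph. We write $\ball_X[x,\delta]$
for the closed ball with center $x$ and radius $\delta\ge0$, and $\dist(x,A)$
for the distance from $x$ to a set $A$, with $\dist(x,\emptyset)=\infty$.
Derivatives are Fr\'echet derivatives. For $G:X\tto Y$ we put
$G^{-1}(y):=\{x\in X: y\in G(x)\}$, and we call the points of $G^{-1}(0)$ the
\emph{zeros} of $G$.

\begin{definition}
A mapping $G:X\tto Y$ is \emph{metrically regular on $U\times V$ with constant
$\kappa\ge 0$} if
\[
\dist(x,G^{-1}(y))\le\kappa\dist(y,G(x))\quad\text{for each}\quad (x,y)\in U\times V.
\]
It is \emph{metrically regular around} a point $(\bx,\bar y)$ of its graph if
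this holds for some $\kappa$ and some neighborhoods $U$ of $\bx$ and $V$ of
$\bar y$.
\end{definition}

Whenever $f''(x)$ exists and $v\in X$, define a continuous affine mapping by
\[
T_{x,v}(z):=f(x)+\Bigl(f'(x)+\tfrac12f''(x)(v-x)\Bigr)(z-x)\quad\text{for}\quad z\in X.
\]
Thus $T_{x,x}$ is the linearization of $f$ at $x$. One iteration of \eqref{eqJH}
from $x$ selects a zero $u$ of $T_{x,x}+F$ and then a zero $x^+$ of $T_{x,u}+F$.
These zeros need not be unique, so, as in \cite{RV2025}, the theorems assert
that a suitable selection exists.

In both proofs we rescale the norms to reach the following situation, in which
$c\in X$, $p\in(0,1]$, and $R,\ell_1,\ell_2$ are positive.
\begin{itemize}
\item[(A1)] The mapping $f$ is twice continuously differentiable on an open set
containing $\ball_X[c,R]$. For all $x,z$ in this ball, $\|f''(x)\|\le\ell_1$ and
$\|f''(x)-f''(z)\|\le\ell_2\|x-z\|^p$.
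\item[(A2)] We have $\ell_1R<1$, and $G:=T_{c,c}+F$ is metrically regular on
$\ball_X[c,R]\times\ball_Y[0,\ell_1R^2/2]$ with a constant less than $1$.
\end{itemize}

Assume (A1), and let $x,z\in\ball_X[c,R]$ and $v\in X$. By Taylor's formula,
\begin{align*}
f(z)-T_{x,v}(z)={}&\tfrac12f''(x)(z-v)(z-x)\\
&+\int_0^1(1-\tau)\bigl(f''(x+\tau(z-x))-f''(x)\bigr)(z-x)(z-x)\,d\tau .
\end{align*}
This gives our first tool,
\begin{equation}\label{eqTaylor}
\|f(z)-T_{x,v}(z)\|\le\frac{\ell_1}{2}\|z-v\|\,\|z-x\|+\frac{\ell_2}{(1+p)(2+p)}\|z-x\|^{2+p}.
\end{equation}
The second tool finds an exact zero of $T_{x,v}+F$ near an approximate one.

\begin{lemma}\label{lemSolve}
Assume {\rm(A1)} and {\rm(A2)}. Let $x\in\ball_X[c,R]$, $t:=\|x-c\|$, and
$\|v-x\|\le\sigma\le R-t$. Suppose that $\ball_X[z,\delta]\subset\ball_X[x,R-t]$
and that some $w\in T_{x,v}(z)+F(z)$ satisfies
\[
\|w\|\le\bigl(1-\ell_1(t+\sigma/2)\bigr)\delta .
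\]
Then $T_{x,v}+F$ has a zero in $\ball_X[z,\delta]$.
\end{lemma}

\begin{proof}
Put $T:=T_{x,v}$ and $g:=T_{c,c}-T$, so that $G=g+T+F$. The affine mapping $g$
has linear part $f'(c)-f'(x)-\frac12f''(x)(v-x)$, whose norm is at most
\[
\mu:=\ell_1(t+\sigma/2)\le\ell_1(R+t)/2<1 .
\]
Also $\|g(x)\|=\|T_{c,c}(x)-f(x)\|\le\ell_1t^2/2$. Hence, on the ball
$\ball_X[x,R-t]\subset\ball_X[c,R]$, the values of $g$ have norm at most
$\ell_1t^2/2+\mu(R-t)\le\ell_1R^2/2$.

Starting from $(z_0,w_0):=(z,w)$, we construct pairs $(z_n,w_n)$ with
\[
w_n\in T(z_n)+F(z_n),\qquad \|w_n\|\le\mu^n(1-\mu)\delta,\qquad \|z_n-z\|\le(1-\mu^n)\delta .
\]
Given such a pair, we have $g(z_n)+w_n\in G(z_n)$, and (A2) applies at
$(z_n,g(z_n))$. Since its constant is less than $1$, there is $z_{n+1}$ with
$g(z_n)\in G(z_{n+1})$ and $\|z_{n+1}-z_n\|\le\|w_n\|$ (take $z_{n+1}:=z_n$ if
$w_n=0$). With $w_{n+1}:=g(z_n)-g(z_{n+1})$, the three properties hold for
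$n+1$.

As $\sum_n\|w_n\|\le\delta$, the sequence $(z_n)$ converges to a point of
$\ball_X[z,\delta]$. This point is a zero of $T+F$, because $w_n\to0$ and $T+F$
has a closed graph.
\end{proof}

\section{Local convergence of the Josephy--Halley method}

When a solution $\bx$ is known, it serves as the approximate zero in both steps.
The following statement is \cite[Theorem 3.1]{RV2025}.

\begin{theorem}\label{thmLocal}
Let $\bx$ solve \eqref{eqGE}. Suppose that, around $\bx$, the mapping $f$ is
twice continuously differentiable and $f''$ is H\"older continuous of order
$p\in(0,1]$. Suppose also that $f(\bx)+f'(\bx)(\cdot-\bx)+F$ is metrically
regular around $(\bx,0)$. Then there are $\gamma>0$ and $L>0$ such that for each
$x_0\in\ball_X[\bx,\gamma]$ there are sequences $(x_k)$ and $(u_k)$ satisfying
\eqref{eqJH}, with $x_k\to\bx$ and
\[
\|x_{k+1}-\bx\|\le L\|x_k-\bx\|^{2+p}\quad\text{for each}\quad k\in\mathbb N_0 .
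\]
\end{theorem}

\begin{proof}
Multiply the norm of $Y$ by a number large enough to make the regularity
constant less than $1$. Then (A1) and (A2) hold with $c:=\bx$, some
$\ell_1,\ell_2$, and every small $R$. Fix such an $R$ with $\ell_1R\le1/2$, and
put $K:=\ell_1+\ell_2$ and $\gamma:=\min\{1,R/3,1/(2K)\}$.

Let $e:=\|x-\bx\|\le\gamma$ and $v\in\ball_X[\bx,e]$. The vector
$w:=T_{x,v}(\bx)-f(\bx)$ lies in $T_{x,v}(\bx)+F(\bx)$, and \eqref{eqTaylor}
gives
\begin{equation}\label{eqLocal}
\delta:=2\|w\|\le\ell_1e\,\|v-\bx\|+\ell_2e^{2+p}\le Ke^2\le e/2 .
\end{equation}
Lemma \ref{lemSolve} applies with $t=e$, $\sigma:=2e$ and $z:=\bx$, because
$e+\delta\le2e\le R-e$ and $1-2\ell_1e\ge1/2$. So $T_{x,v}+F$ has a zero in
$\ball_X[\bx,\delta]$.

Taking $v:=x$ gives a predictor $u$ with $\|u-\bx\|\le Ke^2\le e$. Taking $v:=u$
then gives a corrector $x^+$, and by \eqref{eqLocal},
\[
\|x^+-\bx\|\le e/2\qquad\text{and}\qquad\|x^+-\bx\|\le(\ell_1K+\ell_2)\,e^{2+p}.
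\]
Repeating this construction from $x_0$ proves the theorem with
$L:=\ell_1K+\ell_2$.
\end{proof}

\section{Semilocal convergence of the Josephy--Halley method}

We no longer assume that a solution exists. For positive $\kappa$, $\ell_1$,
$\ell_2$ and $\eta$, consider the majorant function used in \cite{RV2025},
\begin{equation}\label{eqH}
h(t):=\frac{\kappa\ell_2}{6}\,t^3+\frac{\kappa\ell_1}{2}\,t^2-t+\eta .
\end{equation}

\begin{remark}\label{remRoot}
Put $D:=\sqrt{\kappa^2\ell_1^2+2\kappa\ell_2}$. The minimum of $h$ on
$[0,\infty)$ is attained at $2/(\kappa\ell_1+D)$ and equals $\eta-\eta^*$, where
\[
\eta^*:=\frac{2(\kappa\ell_1+2D)}{3(\kappa\ell_1+D)^2}.
\]
So $h$ has a positive root exactly when $\eta\le\eta^*$. The next theorem
therefore contains \cite[Theorem 4.1]{RV2025}, which makes the stronger
assumptions $\eta<\eta^*$, $\frac{3\ell_1}{2}\bt^{\,2}+\|y_0\|<b$, and $\bt<a$.
The value of $\eta^*$ plays no role in the proof.
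\end{remark}

\begin{theorem}\label{thmSemilocal}
Let $f$ be twice continuously differentiable and let
$a,b,\kappa,\ell_1,\ell_2,\eta$ be positive. Suppose that the function $h$ in
\eqref{eqH} has a positive root, and let $\bt$ be the smallest one. Let
$x_0\in X$ and $y_0\in f(x_0)+F(x_0)$, and assume that
\begin{itemize}
\item[\rm(i)] $\kappa\|y_0\|<\eta$, \quad
$\frac{\ell_1}{2}\bt^{\,2}+\|y_0\|\le b$, \quad and \quad $\bt\le a$;
\item[\rm(ii)] $G:=f(x_0)+f'(x_0)(\cdot-x_0)+F$ is metrically regular on
$\ball_X[x_0,a]\times\ball_Y[y_0,b]$ with constant $\kappa$;
\item[\rm(iii)] $\|f''(x)\|\le\ell_1$ and $\|f''(x)-f''(z)\|\le\ell_2\|x-z\|$
for all $x,z\in\ball_X[x_0,a]$.
\end{itemize}
Then there are sequences $(x_k)$ and $(u_k)$ in $\ball_X[x_0,\bt]$ satisfying
\eqref{eqJH} such that $(x_k)$ starts at $x_0$ and converges to a solution
$\bx\in\ball_X[x_0,\bt]$ of \eqref{eqGE}. Moreover, there are $\alpha\in(0,1)$
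and $M>0$, depending only on $\kappa,\ell_1,\ell_2,\eta$, such that
\[
\|x_k-\bx\|\le M\alpha^{3^k}\quad\text{and}\quad
\dist(0,f(x_k)+F(x_k))\le M\alpha^{3^k}\quad\text{for each}\quad k\in\mathbb N_0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: normalization.}
Choose $\lambda>1$ with $\kappa\lambda^2\|y_0\|\le\eta$. Multiply the norm of
$X$ by $\lambda$ and the norm of $Y$ by $\kappa\lambda^2$. The regularity
constant in (ii) becomes $1/\lambda<1$, and the bounds in (iii) hold with
$\kappa\ell_1$ and $\kappa\ell_2$. The new balls $\ball_X[x_0,\bt]$ and
$\ball_Y[0,\kappa\ell_1\bt^{\,2}/2]$ lie in the old balls $\ball_X[x_0,a]$ and
$\ball_Y[0,\ell_1\bt^{\,2}/2]\subset\ball_Y[y_0,b]$, respectively. The
conclusion in the new norms implies the conclusion in the old ones, with $M$
multiplied by $\max\{1,1/\kappa\}$.

From now on we use the new norms and write $\ell_i$ for $\kappa\ell_i$. Thus
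\[
h(t)=\tfrac{\ell_2}{6}t^3+\tfrac{\ell_1}{2}t^2-t+\eta\qquad\text{and}\qquad\|y_0\|\le\eta=h(0).
\]
Since $h>0$ on $[0,\bt)$ and $h(\bt)=0$, we have $h'(\bt)\le0$, that is,
\begin{equation}\label{eqSlope}
\ell_1\bt+\tfrac{\ell_2}{2}\bt^{\,2}\le1 .
\end{equation}
Hence $h$ decreases on $[0,\bt]$, the number $\theta:=1-\ell_1\bt$ lies in
$(0,1)$, and (A1) and (A2) hold with $c:=x_0$, $R:=\bt$ and $p:=1$.

\medskip
\emph{Step 2: one iteration.}
The pair $(x_0,y_0)$ belongs to the set
\[
S:=\bigl\{(x,y):\ x\in\ball_X[x_0,\bt],\ \ y\in f(x)+F(x),\ \ \|y\|\le h(\|x-x_0\|)\bigr\}.
\]
Fix any $(x,y)\in S$ and put $t:=\|x-x_0\|$, $\rho:=\bt-t$, $r:=\|y\|$, and
$m(\sigma):=1-\ell_1(t+\sigma/2)$. On $[0,\rho]$ the function $m$ is decreasing
and at least $\theta$. From $r\le h(t)$ and $t^3+\sigma^3\le(t+\sigma)^3$ we get
\begin{equation}\label{eqKey}
r-\sigma m(\sigma)+\tfrac{\ell_2}{6}\sigma^3\le h(t+\sigma)\quad\text{for each}\quad\sigma\ge0 .
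\end{equation}
For $\sigma:=\rho$ this gives $r\le\rho\,m(\rho)$. Therefore $s:=r/m(0)$ lies in
$[0,\rho]$, and then $d:=r/m(s)$ lies in $[s,\rho]$. Moreover,
\begin{equation}\label{eqGap}
m(s)(d-s)=\bigl(m(0)-m(s)\bigr)s=\tfrac{\ell_1}{2}s^2 .
\end{equation}

Lemma \ref{lemSolve} with $v:=z:=x$, $\sigma:=0$, $\delta:=s$ and $w:=y$ gives a
predictor $u\in\ball_X[x,s]$. Since $0\in T_{x,x}(u)+F(u)$, we have
\[
w:=\tfrac12f''(x)(u-x)(u-x)\in T_{x,u}(u)+F(u),
\]
and $\|w\|\le m(s)(d-s)$ by \eqref{eqGap}. Also
$\ball_X[u,d-s]\subset\ball_X[x,d]\subset\ball_X[x,\rho]$. So Lemma
\ref{lemSolve} with $v:=z:=u$, $\sigma:=s$ and $\delta:=d-s$ gives a corrector
$x^+\in\ball_X[u,d-s]$. Both $u$ and $x^+$ lie in $\ball_X[x_0,\bt]$, and
$\|x^+-x\|\le d\le r/\theta$.

The new residual $y^+:=f(x^+)-T_{x,u}(x^+)$ belongs to $f(x^+)+F(x^+)$, and
\eqref{eqTaylor} yields
\begin{equation}\label{eqResidual}
\|y^+\|\le\tfrac{\ell_1}{2}(d-s)\,d+\tfrac{\ell_2}{6}d^3 .
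\end{equation}
This estimate has three consequences.
\begin{itemize}
\item[(a)] $(x^+,y^+)\in S$. Indeed,
$\frac{\ell_1}{2}(d-s)d=\bigl(m(s)-m(d)\bigr)d=r-d\,m(d)$. So \eqref{eqKey} with
$\sigma:=d$ gives $\|y^+\|\le h(t+d)\le h(\|x^+-x_0\|)$.
\item[(b)] $\|y^+\|\le r/2$. Indeed, \eqref{eqSlope} and $t+d\le\bt$ give
$m(s)\ge\ell_1(d-s)+\frac{\ell_2}{2}d^2$. Multiplying by $d$, we get
$r\ge2\|y^+\|$.
\item[(c)] $\|y^+\|\le Cr^3$ with
$C:=\bigl(\frac{\ell_1^2}{4\theta}+\frac{\ell_2}{6}\bigr)\theta^{-3}$. Indeed,
$d-s\le\ell_1d^2/(2\theta)$ by \eqref{eqGap}, and $d\le r/\theta$.
\end{itemize}

\emph{Step 3: convergence.}
By (a), Step 2 can be repeated indefinitely from $(x_0,y_0)$. We obtain
sequences $(x_k)$ and $(u_k)$ in $\ball_X[x_0,\bt]$ satisfying \eqref{eqJH}, and
residuals $y_k\in f(x_k)+F(x_k)$ with $\|x_{k+1}-x_k\|\le\|y_k\|/\theta$. By
(b), we have $\|y_k\|\le2^{-k}\eta$, and $(x_k)$ converges to some
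$\bx\in\ball_X[x_0,\bt]$ with
\[
\|x_k-\bx\|\le\sum_{j\ge k}\|y_j\|/\theta\le2\|y_k\|/\theta .
\]
Since $f+F$ has a closed graph, $0\in f(\bx)+F(\bx)$.

Let $n\in\mathbb N_0$ be the least integer with $\sqrt C\,2^{-n}\eta\le1/2$, and
put $\alpha:=2^{-1/3^n}$. By (c), $\sqrt C\|y_{k+1}\|\le(\sqrt C\|y_k\|)^3$.
Hence $\sqrt C\|y_k\|\le2^{-3^{k-n}}=\alpha^{3^k}$ for $k\ge n$. For $k<n$ we
have $\|y_k\|\le\eta\le2\eta\,\alpha^{3^k}$. Both asserted estimates follow with
$M:=(2/\theta)\max\{2\eta,C^{-1/2}\}$.
\end{proof}

\begin{remark}
The factor $d-s$ in \eqref{eqResidual} comes from choosing the corrector near
the predictor. Closeness to $x$ alone does not give a cubic residual. For
example, let $f(\xi,\zeta):=\xi+\zeta^2$ on $\mathbb R^2$, $F:=\{0\}$, and
$x:=(\varepsilon,0)$ with $\varepsilon>0$, so that $r=\varepsilon$. Then
$u:=(0,0)$ is a predictor and $(0,\varepsilon)$ is a corresponding corrector. It
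lies within $2r$ of $x$, but its residual is $r^2$.

In the proof of \cite[Theorem 4.1]{RV2025}, the corrector is sought in a ball
around the current iterate. As printed, the residual estimate there replaces
$\|u_k-x_{k-1}\|$ by $s_k-t_k$, the difference of the scalar Newton and Halley
iterates, which is negative. Estimate \eqref{eqResidual} takes the place of that
step.
\end{remark}

For equations, we recover \cite[Propositions 3.1 and 4.1]{RV2025}.

\begin{proposition}
Let $F:=\{0\}$. Theorem \ref{thmLocal} remains true if metric regularity is
replaced by surjectivity of $f'(\bx)$. Theorem \ref{thmSemilocal} remains true
if the condition on $b$ is dropped and {\rm(ii)} is replaced by the requirement
that each $y\in Y$ equals $f'(x_0)x$ for some $x$ with $\|x\|\le\kappa\|y\|$.
\end{proposition}

\begin{proof}
The last requirement makes the linearization metrically regular on $X\times Y$
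with constant $\kappa$, so $b$ can be taken as large as needed. By the open
mapping theorem, a surjective $f'(\bx)$ meets the same requirement for some
$\kappa$.
\end{proof}

\section{Conclusion}

Both convergence theorems for the Josephy--Halley method follow from the Taylor
estimate \eqref{eqTaylor} and Lemma \ref{lemSolve}. In the local theorem, the
lemma is applied twice at the known solution. In the semilocal theorem, it is
applied first at the current iterate and then at the predictor. The residual
estimate \eqref{eqResidual} then gives well-definedness, convergence and the
cubic rate, without any analysis of the scalar Halley iteration.

\end{document}
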